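# Sharp Limits of Shape-Constrained Confidence Bounds for Extreme Event Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust methods bound extremal quantities by combining data with a belief about the shape of the tail. We determine how much such a belief can be worth to any valid method. We consider an upper confidence bound for a small tail probability, built from a fully observed sample with $k\to\infty$ expected exceedances and judged by its median. For smooth tails with extreme value index $\xi\ge0$, monotonicity of order $D$ shortens the margin of the randomized Clopper–Pearson bound by a fraction of exact order $k^{-1/(2D)}$, and we identify the constant. At the 95% level, a monotone density is asymptotically worth $0.113/(1+\xi)$ observations, and a convex density $0.087\,k^{1/4}/\sqrt{(1+\xi)(1+2\xi)}$ observations. At a Pareto tail, even complete monotonicity removes only a fraction $1/(2\xi\log k)$ of the margin. These limits are approached by procedures that are valid at every sample size, and the lower bounds extend to quantiles. For interval probabilities, we find the length at which shape information stops giving a first-order gain.

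## 1 Introduction

A confidence bound for a rare event is useful only if it is both valid and reasonably tight. Bai, Lam and Zhang (2023) obtain validity without a parametric tail model, through distributionally robust optimization (DRO). They maximize the target over all distributions whose density is monotone or convex beyond a threshold and which satisfy moment constraints calibrated from the data. The resulting bounds are conservative. They propose to tighten them through the choice of threshold and of auxiliary constraints, subject to what they call a conservativeness–variance tradeoff.

Their theory of conservativeness concerns a program that sees the distribution only up to the threshold. It leaves open how tight a bound can be once the observations in the tail are used as well. Better thresholds, better constraints, stronger shape beliefs or a method other than DRO might all be expected to give large improvements.

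We answer this question for smooth tails, when the expected number $k$ of observations beyond the target level tends to infinity, at any rate with $k/n\to0$. The benchmark is the binomial bound, which counts these observations and assumes nothing. Measured in observations, its margin is about $z\sqrt k$, where $z$ is the normal critical value. We show that no valid method improves on this margin to first order, and we compute the best possible saving, including its constant. For a monotone density the saving stays bounded as $k$ grows. For a convex density it grows like $k^{1/4}$, with a leading term that remains below one observation at the 95% level until $k$ exceeds 17,000.

The solution also identifies the optimal tradeoff. Under monotonicity of order $D$, the threshold need only lie below the target level by a multiple of $k^{-1/(2D)}$ times the local scale of the tail. Under convexity, one auxiliary constraint given by an explicit quadratic spline is optimal, and no density estimate is needed.

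Section 2 sets up the problem and reviews related work. Section 3 gives the limits for tail probabilities, quantiles and interval probabilities. Section 4 presents the procedures that reach them. Calibration and proofs are in the supplements.

## 2 Framework and Benchmark

### 2.1 Shape Classes and Valid Bounds

Fix $\alpha\in(0,1/2)$ and a threshold $a$, and put $z=\Phi^{-1}(1-\alpha)$. For $D\ge1$, let $\mathscr P^D$ consist of the distributions that have a density $g$ on $(a,\infty)$ with $(-1)^jg^{(j)}\ge0$ for $j=0,\dots,D$, in the sense of distributions. Thus $D=1$ means a monotone tail and $D=2$ a convex tail. The class $\mathscr P^\infty=\bigcap_D\mathscr P^D$ consists of the completely monotone tails.

We observe an i.i.d. sample $X_1,\dots,X_n$. A possibly randomized statistic $U$ is *valid* for a target $\psi$ over $\mathscr P^D$ if
$$Q^n(U\ge\psi(Q))\ge1-\alpha\qquad\text{for all }Q\in\mathscr P^D.$$
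This includes every DRO bound whose uncertainty set has confidence level $1-\alpha$ over the class. Under the true distribution $P$, write $\operatorname{med}U=\inf\{t:P^n(U\le t)\ge1/2\}$ and define
$$Z_D=\inf\{\operatorname{med}U:\ U\text{ is valid over }\mathscr P^D\}.$$
The infimum allows $U$ to be designed with $P$ in mind.

Let $S$ and $f$ be the survival function and the tail density of $P$, and let $u(x)=S(x)/f(x)$.

**Assumption 2.1.** $P\in\mathscr P^D$, the density $f$ is positive and $D$ times continuously differentiable on $(a,\infty)$, and for some $\xi\ge0$,
$$\lim_{x\to\infty}\frac{(-1)^ju(x)^jf^{(j)}(x)}{f(x)}=\kappa_j:=\prod_{i=1}^j(1+i\xi),\qquad j=1,\dots,D.$$

The case $j=1$ is the von Mises condition for the maximum domain of attraction with index $\xi$. For $a$ large enough, the assumption holds for the Pareto, log-normal, gamma and normal distributions.

Throughout, $b=b_n\to\infty$ and
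$$p=S(b),\qquad k=np\to\infty,\qquad u=u(b),\qquad\sigma_n=\sqrt{k(1-p)}.$$
Unless stated otherwise, the target is $\psi(Q)=Q(X>b)$.

Our benchmark is the randomized Clopper–Pearson bound (Clopper and Pearson, 1934; Stevens, 1950). Let $N$ count the observations above $b$, and let $\zeta$ be an independent uniform variable on $(-1/2,1/2)$. The bound $U_0$ is the supremum of those $\theta$ for which the $\alpha$-quantile of $\mathrm{Bin}(n,\theta)+\zeta$ lies below the observed $N+\zeta$. It is valid over all distributions.

**Proposition 2.1.** $n\operatorname{med}U_0=B_n+o(1)$, where $B_n=k+z\sigma_n+z^2/3$.

The difference $B_n-nZ_D$ is therefore the worth of the shape belief, measured in observations.

### 2.2 Related Literature

Worst-case analysis of convex tails is due to Lam and Mottet (2017), and Mottet and Lam (2017) treat monotonicity of higher order. Bai, Lam and Zhang (2023) add general moment sets, threshold selection and the link with extreme value theory. These papers analyze particular programs, whereas our lower bounds cover all valid procedures.

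In point estimation, shape information is known not to improve the empirical distribution function to first order (Kiefer and Wolfowitz, 1976; Millar, 1979; see also Balabdaoui and Wellner, 2007, and Fang, 2019). Smoothing does give second-order gains (Reiss, 1981; Falk, 1983). Golubev and Levit (1996a,b) find the optimal such gains over smooth and analytic classes, and Chacón, Monfort and Tenreiro (2014) study the sinc kernel. We borrow the idea of smoothing from this work. Our rates for finite $D$ are different, because a confidence bound pays for bias linearly and must cover non-smooth members of the class.

Kernels whose bias has a known sign underlie the shape-constrained confidence statements of Hengartner and Stark (1995), Dümbgen (2003) and Cai, Low and Xia (2013). The last paper introduces a benchmark at each individual function, like our $Z_D$, and matches it up to a constant factor for the value of a regression function. The duality between least favorable pairs and linear procedures comes from Donoho (1994). Armstrong and Kolesár (2018) use it to obtain exactly optimal one-sided bounds in Gaussian regression, and Theorem 3.3 carries their principle over to tail intervals. For tail probabilities the gain vanishes in the Gaussian limit. When $D=1$, it is as small as the skewness and discreteness terms in binomial bounds (Thulin, 2014). To our knowledge, neither its order nor its constant was known.

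## 3 Unavoidable Conservativeness

Table 3.1 summarizes the results for tail probabilities.

*Table 3.1: The largest possible saving over the shape-free bound.*

| Belief | Saving $\Delta_D$, in observations | Order of $\Delta_D$ relative to the margin |
|---|---|---|
| Monotone | $\dfrac{z^2}{24(1+\xi)}$ | $k^{-1/2}$ |
| Convex | $\dfrac{12^{1/4}z^{3/2}k^{1/4}}{45\sqrt{(1+\xi)(1+2\xi)}}$ | $k^{-1/4}$ |
| Order $D$ | $\tfrac12J_D\,z^{1+1/D}\kappa_D^{-1/D}k^{(D-1)/(2D)}$ | $k^{-1/(2D)}$ |
| Completely monotone, $P$ Pareto | $\dfrac{z\sqrt k}{2\xi\log k}$ | $1/\log k$ |

### 3.1 Abstract Formulation

The constants come from a projection problem on the real line. Let $H=\mathbb I_{(0,\infty)}$, let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$, and define
$$\mathscr K_D=\{w\in L^1_{\rm loc}:(-1)^Dw^{(D)}\ge-1\},\qquad J_D=\inf_{w\in\mathscr K_D}\|w-H\|^2.$$
After rescaling, $\mathscr K_D$ is the set of relative perturbations of $f$ that preserve its shape. The step $H$ is the least favorable perturbation when there is no shape constraint.

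For the dual problem, let $\mathscr T_D$ be the set of nonnegative, compactly supported functions $\varphi$ with $\varphi^{(D-1)}$ Lipschitz, and put
$$\Lambda(\varphi)=2\varphi^{(D-1)}(0)-\|\varphi^{(D)}\|^2-2\int\varphi.$$

**Proposition 3.1.** We have $0<J_D<\infty$ and $J_D=\sup_{\mathscr T_D}\Lambda$. Moreover, $J_1=1/12$ and $J_2=\frac2{45}12^{1/4}$, with minimizers
$$w_1(x)=\min\{1,(x+\tfrac12)_+\},\qquad w_2(x)=\begin{cases}y+\sqrt3\,y(1-y),&0\le y\le1,\\H(x),&\text{otherwise,}\end{cases}$$
where $y=(3-\sqrt3)/6+12^{-1/4}x$. For $D=1,2$, we have $w_D=H+\varphi_D^{(D)}$ for a maximizer $\varphi_D$ of $\Lambda$.

### 3.2 Conservativeness for Tail Probabilities

**Theorem 3.1.** Let $D<\infty$ and suppose that Assumption 2.1 holds. Put $h=\big(z/(\kappa_D\sqrt k)\big)^{1/D}$ and $\Delta_D=\frac12J_Dz\sqrt k\,h$. Then
$$nZ_D=B_n-(1+o(1))\Delta_D.\tag{1}$$

The saving decreases with $\xi$, so shape information is worth less for heavier tails. Its order of magnitude increases with $D$. The next result gives the gain from imposing all orders at once.

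**Theorem 3.2.** Let $S(x)=x^{-1/\xi}$ for $x\ge1$, with $\xi>0$, and let $a\ge1$. Then (1) holds for $D=\infty$ with
$$\Delta_\infty=\frac{z\sqrt k}{2\xi\log k}.$$

The lower bound in Theorem 3.2 applies to every class containing $\mathscr P^\infty$, that is, to every belief that admits all mixtures of exponential tails.

### 3.3 Conservativeness for Tail Quantiles

Now let $p=p_n\to0$ be given, with $k=np\to\infty$, and consider the target $q(Q)=\inf\{x:Q(X>x)\le p\}$. We measure a bound by the expected number of observations beyond its median, so that a larger number means a tighter bound.

**Corollary 3.1.** Under the hypotheses of Theorem 3.1 or 3.2, every bound $U$ that is valid for $q$ over $\mathscr P^D$ satisfies
$$nS(\operatorname{med}U)\le k-z\sigma_n+z^2/6+(1+o(1))\Delta_D.$$
A randomized order statistic, valid over all distributions, achieves $k-z\sigma_n+z^2/6+o(1)$.

Shape information can thus move the bound by at most about $\Delta_D$ ranks. We do not claim that this saving is attained for quantiles.

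### 3.4 Conservativeness for Interval Probabilities

Shape information matters more for short intervals. For $0<\tau<\infty$ define
$$\Theta_D(\tau)=\tau^{-1/2}\max\Big\{\int_0^\tau w:\ w\in\mathscr K_D,\ \|w\|\le1\Big\},$$
and put $\Theta_D(\infty)=1$.

**Theorem 3.3.** Let $D<\infty$ and suppose that Assumption 2.1 holds. Take the target $\psi(Q)=Q(b<X\le b+\ell)$ with $\ell=O(u)$, and put $m=n\psi(P)$ and $h_*=\big(z^2/(\kappa_D^2k)\big)^{1/(2D+1)}$. If $\ell/(uh_*)\to\tau\in(0,\infty]$, then
$$nZ_D=m+(\Theta_D(\tau)+o(1))\,z\sqrt m.$$
Moreover, $\Theta_D(\tau)<1$ for every finite $\tau$.

The binomial margin $z\sqrt m$ can therefore be reduced by a constant factor when $m\asymp k^{2D/(2D+1)}$, but not when $m$ is of larger order.

### 3.5 Examples

**Example 3.1.** Let $\alpha=0.05$. For gamma, log-normal and normal tails, $\Delta_1\approx0.113$ and $\Delta_2\approx0.087k^{1/4}$. For the Pareto tail with shape $1.5$, we get $\Delta_1\approx0.068$ and $\Delta_2\approx0.044k^{1/4}$, and complete monotonicity removes asymptotically a fraction $0.75/\log k$ of the margin.

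**Example 3.2.** Bai, Lam and Zhang (2023, Section 5) bound intervals of probability $0.005$ with $n=500$. A Poisson approximation puts the mean of the ordinary Clopper–Pearson bound at about $2.8$ times the truth for any such interval. For the interval starting at the 99th percentile, where $m/k=1/2$, their DRO ratios range from $2.82$ to $20.90$. For the interval starting at the 90th percentile, where $m/k=1/20$, they range from $1.71$ to $2.25$. These counts are too small for our asymptotics to be accurate, but the pattern is that of Theorem 3.3.

## 4 Optimal Constraints

Suppose that a bounded function $w$ satisfies $E_Qw\ge\psi(Q)$ for all $Q\in\mathscr P^D$. Let $\bar w_n$ and $s_n^2$ be the empirical mean and variance of the $w(X_i)$, and put
$$\hat\mu=\bar w_n+\frac{zs_n}{\sqrt n}+\frac{C_\alpha\|w\|_\infty}{n},\tag{2}$$
where $C_\alpha$ is the constant of Lemma B.3. Then $\hat\mu$ is valid. So is the value of the DRO problem
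$$\sup_Q\ \psi(Q)\quad\text{subject to}\quad Q\in\mathscr P^D,\quad E_Qw\le\hat\mu,$$
which is at most $\hat\mu$ whenever the problem is feasible. We consider three cases.

**Case 1: $2\le D<\infty$.** Take $\varphi\in\mathscr T_D$ and $s\sim uh$, and use (2) with
$$w(x)=(H+\varphi^{(D)})\big((x-b)/s\big).\tag{3}$$
For $D=2$ we take $\varphi=\varphi_2$, so that $w$ is the rescaled spline $w_2$. The shape belief is then used only on $(b-0.40s,\ b+1.47s)$.

**Case 2: $D=\infty$.** Fix $\eta>0$ and $\vartheta\in[1,\pi/2)$. For $R>0$ let
$$K(t)=e^{-t^2/2}\frac{\sin Rt}{\pi t},\qquad G(t)=\int_{-\infty}^tK.$$
Put $t(x)=\log\frac{x-a}{b-a}$ for $x>a$, and $t(x)=-\infty$ otherwise. With $R=(1+\eta)\log k/(2\vartheta)+o(1)$, use (2) with
$$w(x)=G(t(x))+2e^{-\vartheta R}\,\Phi\big(t(x)-\log\cos\vartheta\big).\tag{4}$$

**Case 3: $D=1$.** The last term of (2) is now of the same order as the gain, so we calibrate exactly. Take $s\sim uh$ and $\delta\sim1/k$, and compute
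$$T=\sum_iw_1\big((X_i-b)/s\big),\qquad M=\#\{i:b<X_i\le b+s/2\}.$$
For $\theta,\omega\ge0$ with $\theta+\omega/2\le1$, let $W_{\theta,\omega}$ take values in $[0,1]$ with
$$\mathbb P(W_{\theta,\omega}>t)=\big(\theta+\omega(\tfrac12-t)\big)_+,\qquad0\le t<1.$$
Let $F_{\theta,\omega}$ be the distribution function of the sum of $n$ independent copies of $W_{\theta,\omega}$. The bound is
$$U=\sup\big\{\theta:\ F_{\theta,\omega}(T)>\alpha-\delta\ \text{ and }\ \mathbb P(\mathrm{Bin}(n,\omega/2)\ge M)>\delta\ \text{ for some }\omega\big\},\tag{5}$$
where $M$ is held at its observed value. The nuisance parameter $\omega$ is handled by the device of Berger and Boos (1994).

Supplement A selects $s$, $\delta$ and $R$ from the data.

**Theorem 4.1.** With the calibration of Supplement A, these bounds do not depend on $P$ and are valid over $\mathscr P^D$ for every $n$.

1. For $D=1,2$, they satisfy $n\operatorname{med}U=B_n-(1+o(1))\Delta_D$ under every $P$ satisfying Assumption 2.1.
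2. For $3\le D\le\infty$ and $\varepsilon>0$, one can fix $\varphi$, or $(\eta,\vartheta)$, so that $n\operatorname{med}U\le B_n-(1-\varepsilon)\Delta_D$ for large $n$, under every $P$ covered by Theorem 3.1 or 3.2.

## A Supplement: Calibration

Let $N_j$ count the exceedances of $b$ among the first $j$ observations. Use the first
$$j_*=\min\{j:jN_j^4\ge n\}\wedge\lfloor n/2\rfloor$$
observations as a pilot sample. Let $d_1$ and $d_2$ be the median and the upper quartile of its excesses over $b$. Put $\hat k=N_{j_*}^5$ and, following Pickands (1975),
$$\hat\xi=\Big(\log_2\frac{d_2-d_1}{d_1}\Big)_+,\qquad\hat u=\frac{d_1\hat\xi}{2^{\hat\xi}-1},$$
with $\hat u=d_1/\log2$ when $\hat\xi=0$. Compute $s$, $\delta$ and $R$ from these estimates, and apply Section 4 to the other $n'=n-j_*$ observations. Report $U=1$ if an estimate is undefined, if $\delta\ge\alpha$, or if the smoothing window of Case 1 or 3 is not contained in $(a,\infty)$.

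Since $j_*$ is a stopping time, the remaining observations are i.i.d. given the pilot. Validity for fixed tuning parameters therefore implies validity of the whole procedure.

The estimates are also accurate under $P$. Fix a small $\varepsilon>0$. Chernoff's inequality at $j=(1\pm\varepsilon)nk^{-4/5}$ shows that $j_*$ lies between these two values and that $N_{j_*}=(1+O(\varepsilon))k^{1/5}$, except with probability $O(e^{-ck^{1/5}})$.

Given the exceedance indicators, the excesses are i.i.d. By the von Mises condition, their law, scaled by $u$, converges to the generalized Pareto law. Its median and upper quartile are $(2^\xi-1)/\xi$ and $(4^\xi-1)/\xi$. The Dvoretzky–Kiefer–Wolfowitz inequality puts $d_1/u$ and $d_2/u$ within $\varepsilon$ of these values, with a failure probability of the same form. Letting $\varepsilon\to0$ slowly, we obtain an event of probability at least $1-1/k$ on which, uniformly,
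$$n'/n=1-O(k^{-4/5}),\qquad\hat k\sim k,\qquad\hat u\sim u,\qquad\hat\xi\to\xi.\tag{A.1}$$

## B Supplement: Proofs of Results

Expectations without a subscript are under $P$, and $H_b=\mathbb I_{(b,\infty)}$. Three general lemmas are proved in Section B.8.

Assumption 2.1 gives $u'(x)\to\xi$ and $(\log f)'(x)=O(1/u(x))$. Hence, with $\kappa_0=1$,
$$(-1)^jf^{(j)}(x)=(\kappa_j+o(1))\,p\,u^{-j-1},\qquad0\le j\le D,\tag{B.1}$$
uniformly for $|x-b|=o(u)$. On $[b,b+O(u)]$, the left side is of exact order $pu^{-j-1}$. Since $p\to0$, we also have
$$n\theta=k+(c+o(1))\sqrt k\quad\Longrightarrow\quad\sqrt{n\theta(1-\theta)}=\sigma_n+c/2+o(1).\tag{B.2}$$

### B.1 Proof of Proposition 2.1

By Lemma B.1(c), the median of $N+\zeta$ is $k-1/6+o(1)$. For $n\theta=k+z\sigma_n+c$, the same lemma and (B.2) show that the $\alpha$-quantile of $\mathrm{Bin}(n,\theta)+\zeta$ is
$$k+c-\frac{z^2}2+\frac{z^2-1}6+o(1)=k-\frac16+c-\frac{z^2}3+o(1).$$
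This quantile increases with $\theta$. Taking $c=z^2/3\pm\varepsilon$ proves the claim. ∎

### B.2 Proof of Proposition 3.1

By mollification, $w\in\mathscr K_D$ if and only if
$$\int w\varphi^{(D)}+\int\varphi\ge0\qquad\text{for all }\varphi\in\mathscr T_D.\tag{B.3}$$
A sufficiently stretched smooth step lies in $\mathscr K_D$, so $J_D<\infty$. Condition (B.3) is preserved by $L^2$ limits and fails for $H$, so $J_D>0$.

Write $A(\varphi)=\varphi^{(D-1)}(0)-\int\varphi$. For $w=H+e$, condition (B.3) reads $A(\varphi)\le\langle e,\varphi^{(D)}\rangle$. It implies
$$\Lambda(\varphi)\le2\langle e,\varphi^{(D)}\rangle-\|\varphi^{(D)}\|^2\le\|e\|^2,\tag{B.4}$$
so $\sup\Lambda\le J_D$.

Conversely, let $(\varphi_i)$ be a maximizing sequence. Evaluating $\Lambda$ at midpoints and using the parallelogram law shows that $\varphi_i^{(D)}$ converges in $L^2$ to some $e$. Then $A(\varphi_i)$ converges to some $A_*$. In the inequality $\Lambda(\varphi_i+t\varphi)\le\sup\Lambda$, let $i\to\infty$ and then $t\downarrow0$. This gives $A(\varphi)\le\langle e,\varphi^{(D)}\rangle$, so $H+e\in\mathscr K_D$. Also, $\lim_i\Lambda(t\varphi_i)=2tA_*-t^2\|e\|^2$ is largest at $t=1$. Hence $\sup\Lambda=\|e\|^2\ge J_D$.

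For $D=1$, take $\varphi_1(x)=\frac12(\frac12-|x|)_+^2$. Then $\varphi_1'=w_1-H$, $\int\varphi_1=1/24$ and $\Lambda(\varphi_1)=\|w_1-H\|^2=1/12$.

For $D=2$, put $y_0=(3-\sqrt3)/6$. We have $w_2''=-1$ between two convex kinks, so $w_2\in\mathscr K_2$. In the variable $y$,
$$\int_0^1w_2\,dy=1-y_0,\qquad\int_0^1yw_2\,dy=\frac{1-y_0^2}2.$$
These are also the moments of $H$, so the second antiderivative $\varphi_2$ of $w_2-H$ has compact support. The signs of $w_2-H$ on this support are $+,-,+$. Thus $\varphi_2$ is convex, then concave, then convex. Both $\varphi_2$ and $\varphi_2'$ vanish at the two ends, so $\varphi_2\ge0$.

Since $\varphi_2$ vanishes at the kinks, equality holds in (B.3) and (B.4). Finally, $\int_0^1w_2^2\,dy=13/30+\sqrt3/6$ and $\int_0^{y_0}w_2\,dy=1/18$, so
$$J_2=12^{1/4}\Big(\frac{13}{30}+\frac{\sqrt3}6-(1-y_0)+\frac19\Big)=\frac2{45}12^{1/4}.\qquad∎$$

We also need an approximation property. Let $H_0$ be $H$ or $0$, and call $w_0$ *regular* if it is smooth, $w_0-H_0$ has compact support and $\inf(-1)^Dw_0^{(D)}>-1$. Every $w\in\mathscr K_D$ with $w-H_0\in L^2$ can be approximated in $L^2$ by regular functions. To see this, first mollify $w$. This preserves $\mathscr K_D$ and makes $w-H_0$ and all its derivatives vanish at infinity. Next stretch the argument slightly, which makes the constraint uniformly strict. Finally, cut off $w-H_0$ smoothly, far from the origin.

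### B.3 Proof of Theorem 3.1

The upper bound is proved in Section B.7. For the lower bound, we begin with a calculation that also serves for $D=\infty$.

Let $w=H_b+e$ be uniformly bounded, with $Ee^2=o(p)$ and $(E|e|)^2=o(pEe^2)$. Then $v^2:=n\operatorname{Var}w\sim k$, and
$$1-\operatorname{corr}(w,H_b)^2=\frac{\operatorname{Var}e-\operatorname{Cov}(e,H_b)^2/\operatorname{Var}H_b}{\operatorname{Var}w}\sim\frac{Ee^2}p.$$
Given $c_n=O(\log k)$, define $\lambda$ by $\lambda v^2=zv+c_n$, and let $dQ_n=(1+\lambda(w-Ew))\,dP$. Since $\psi(Q_n)=p+\lambda\operatorname{Cov}(w,H_b)$, we obtain
$$n\psi(Q_n)=k+z\sigma_n\Big(1-(1+o(1))\frac{Ee^2}{2p}\Big)+(1+o(1))c_n.\tag{B.5}$$

Now take a regular $w_0$ with $J':=\|w_0-H\|^2\le J_D+\varepsilon$, and put $w(x)=w_0((x-b)/(uh))$. By (B.1), $Ee^2\sim J'ph$ and $E|e|=O(ph)$, so (B.5) applies. Moreover, $\lambda\sim z/\sqrt k=\kappa_Dh^D$.

We check that $Q_n\in\mathscr P^D$. Outside a window of length $O(uh)$ around $b$, its density $g$ is locally a positive multiple of $f$. Inside the window, Leibniz's rule and (B.1) give
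$$\frac{(-1)^jg^{(j)}}{pu^{-j-1}}=\begin{cases}\kappa_j+o(1),&j<D,\\\kappa_D\big(1+(-1)^Dw_0^{(D)}\big)+o(1),&j=D.\end{cases}\tag{B.6}$$
Both expressions are positive for large $n$.

For $D\ge2$, take $c_n=-\log k=o(\Delta_D)$ and apply Lemma B.2(a). For $D=1$, take $c_n=z^2/3-\varepsilon$ and apply Lemma B.2(b). In this case $\rho\to1$. The required events are $\{(X-b)/(uh)\in I\}$, for a compact interval $I$ on which $w_0'\ne0$. Their probability times $n$ is of order $kh\asymp v$.

In both cases $Z_D\ge\psi(Q_n)$ for large $n$. Insert (B.5) and let $\varepsilon\to0$. ∎

### B.4 Proof of Theorem 3.2

The upper bound is again proved in Section B.7. Write $\beta=1/\xi$.

The Fourier transform of $K$ is $\hat K(y)=\Phi(R-y)-\Phi(-R-y)$, so $G(\infty)=1-O(e^{-R^2/2})$. The second mean value theorem gives
$$|G(t)-H(t)|\le Ce^{-t^2/2}\min\{1,(R|t|)^{-1}\}+Ce^{-R^2/2}H(t).$$
As $R\to\infty$, the function $(G-H)(y/R)$ converges to $\int_{-\infty}^y\frac{\sin s}{\pi s}ds-H(y)$. By Plancherel's identity, this limit has squared norm $\frac1{2\pi}\int_{|s|>1}s^{-2}ds=1/\pi$.

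Let $t(x)$ be either $\log(x/b)$ or the function in Section 4. In both cases $t(X)$ has, on $\mathbb R$, a density that is at most $\beta pe^{\beta|t|}$ and equals $(\beta+o(1))pe^{-\beta t}$ on compact sets. For $e(x)=G(t(x))-H_b(x)$, dominated convergence yields
$$Ee^2\sim\frac{\beta p}{\pi R},\qquad E|e|=O\Big(\frac{p\log R}R\Big).\tag{B.7}$$

Take $w(x)=G(\log(x/b))$, $R=(1-\varepsilon)\log k/\pi$ and $c_n=-\log k$, and define $Q_n$ as in Section B.3. We show that $Q_n\in\mathscr P^\infty$.

Let $Y$ be a gamma variable with shape $\beta+1$. Define a real function $r$ by $r(-\infty)=0$ and
$$\widehat{r'}(y)=\hat K(y)\,\frac{\Gamma(\beta+1)}{\Gamma(\beta+1-iy)}.$$
Then $G(t)=Er(t-\log Y)$. By Stirling's formula, the ratio of gamma functions and its derivative are $O(e^{(1+\varepsilon)\pi|y|/2})$. Both $\hat K$ and $\hat K'$ are $O(e^{-(|y|-R)_+^2/2})$. Therefore
$$\|r\|_\infty\le\int|r'|\le C\big(\|\widehat{r'}\|+\|(\widehat{r'})'\|\big)=O(e^{(1+\varepsilon)\pi R/2})=O(k^{(1-\varepsilon^2)/2}),$$
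and $\lambda\|r\|_\infty\to0$. For $x>1$, the density of $Q_n$ is
$$\frac1{\Gamma(\beta)}\int_0^\infty e^{-sx}s^\beta\big[1+\lambda\big(r(-\log(bs))-Ew\big)\big]\,ds.$$
The bracket is positive for large $n$, so this density is completely monotone.

Lemma B.2(a), (B.5) and (B.7) now give
$$nZ_\infty\ge k+z\sigma_n-(1+o(1))\frac{\beta z\sqrt k}{2(1-\varepsilon)\log k}.$$
Let $\varepsilon\to0$. ∎

### B.5 Proof of Corollary 3.1

Choose $b$ with $nS(b)=k-z\sigma_n+z^2/6+(1+\varepsilon)\Delta_D$. By (B.2), the benchmark at this level equals $k+(1+\varepsilon)\Delta_D+o(1)$. Sections B.3 and B.4 therefore provide $Q_n\in\mathscr P^D$ with $Q_n(X>b)>p$, to which Lemma B.2 applies. Since $q(Q_n)>b$, every valid $U$ has $\operatorname{med}U\ge b$. This proves the inequality.

For the second claim, let $N(x)$ count the observations above $x$, and let $c$ be the $\alpha$-quantile of $\mathrm{Bin}(n,p)+\zeta$. Put $U=\inf\{x:N(x)+\zeta\le c\}$. This bound is valid because $Q(X\ge q(Q))\ge p$. Its median is the point $x$ at which $N(x)+\zeta$ has median $c$. By Lemma B.1(c), this means
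$$nS(x)-\tfrac16=k-z\sigma_n+\tfrac16(z^2-1)+o(1).\qquad∎$$

### B.6 Proof of Theorem 3.3

Let $\varphi\in\mathscr T_D$, and suppose that $\varphi((\cdot-b)/s)$ is supported in $(a,\infty)$. For $Q\in\mathscr P^D$, integration by parts gives
$$E_Q\,\varphi^{(D)}\Big(\frac{X-b}s\Big)=s^D\int\varphi\Big(\frac{x-b}s\Big)(-1)^Dg^{(D)}(dx)\ge0.\tag{B.8}$$
For $Q=P$ and $s=o(u)$, this equals $(1+o(1))\kappa_Dp(s/u)^{D+1}\int\varphi$, by (B.1).

*Finite $\tau$.* The function $\langle w,\mathbb I_{(0,\tau]}+\varphi^{(D)}\rangle+\int\varphi$ is affine in each argument. It is weakly continuous in $w$ on the weakly compact unit ball of $L^2$. The minimax theorem (Fan, 1953) and (B.3) give
$$\sqrt\tau\,\Theta_D(\tau)=\inf_{\varphi\in\mathscr T_D}\Big(\|\mathbb I_{(0,\tau]}+\varphi^{(D)}\|+\int\varphi\Big).\tag{B.9}$$
The maximum defining $\Theta_D(\tau)$ is attained, by weak compactness. By the Cauchy–Schwarz inequality, $\Theta_D(\tau)\le1$, with equality only if $\tau^{-1/2}\mathbb I_{(0,\tau]}\in\mathscr K_D$. This function is not in $\mathscr K_D$, so $\Theta_D(\tau)<1$.

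Put $s=uh_*$ and $\lambda=\kappa_Dh_*^D=z/\sqrt{kh_*}$, and note that $m\sim\tau kh_*\to\infty$. For the lower bound, take a regular, compactly supported near-maximizer $w_0$ with $\|w_0\|<1$. Let $w=w_0((\cdot-b)/s)$ and $dQ_n=(1+\lambda(w-Ew))\,dP$. As in (B.6), $Q_n\in\mathscr P^D$. Since $\lambda v\to z\|w_0\|<z$, Lemma B.2(a) gives
$$nZ_D-m\ge n\psi(Q_n)-m\sim z\sqrt{kh_*}\int_0^\tau w_0.$$
For the upper bound, use (2) with $w=\mathbb I_{(b,b+\ell]}+\varphi^{(D)}((\cdot-b)/s)$. By (B.8) and Lemma B.3, this bound is valid and
$$n\operatorname{med}\hat\mu-m\le z\sqrt{kh_*}\Big(\int\varphi+\|\mathbb I_{(0,\tau]}+\varphi^{(D)}\|+o(1)\Big).$$
The two bounds match by (B.9).

*Infinite $\tau$.* The upper bound follows from (2) with $w=\mathbb I_{(b,b+\ell]}$. For the lower bound, take a smooth $w_0$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\varepsilon,1-\varepsilon]$. Put $w=w_0((\cdot-b)/\ell)$ and $\lambda=(1-\varepsilon)z/\sqrt m$.

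Since $m\asymp k\ell/u$ and $\tau=\infty$, we have $\lambda(u/\ell)^j\to0$ for $j\le D$. Leibniz's rule then gives $Q_n\in\mathscr P^D$. Also $\lambda v\le(1-\varepsilon)z$, so Lemma B.2(a) yields $nZ_D-m\ge(1-C\varepsilon)z\sqrt m$. Let $\varepsilon\to0$. ∎

### B.7 Proof of Theorem 4.1

We first take deterministic tuning parameters as in Section 4. In each case we prove validity, and we show that the asserted upper bound on $nU$ holds with probability at least $1/2+1/k$.

*Case 1.* Validity follows from (B.8) and Lemma B.3. For $w$ as in (3), relations (B.1) and (B.8) give
$$nEw=k+z\sqrt k\,h\Big(\int\varphi+o(1)\Big),$$
$$v^2=\sigma_n^2+kh\big(\|\varphi^{(D)}\|^2-2\varphi^{(D-1)}(0)+o(1)\big).$$
Hence
$$nEw+zv=k+z\sigma_n-\tfrac12z\sqrt k\,h\,(\Lambda(\varphi)+o(1)).$$
The error $O(\sqrt{\log k})$ in Lemma B.3 is $o(\Delta_D)$ for $D\ge2$. Proposition 3.1 completes this case.

*Case 2.* Let $Q\in\mathscr P^\infty$ and $V(t)=Q(X>a+(b-a)e^t)$. By Bernstein's theorem, $x\mapsto Q(X>a+x)$ is the Laplace transform of a positive measure. So $V$ is bounded and analytic for $|\operatorname{Im}t|<\pi/2$, and
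$$|V(t\pm i\vartheta)|\le V(t+\log\cos\vartheta),\qquad t\in\mathbb R.$$

We have $E_QG(t(X))=\int KV$. Move the contour to $\operatorname{Im}t=-\vartheta$, split $\sin Rt$ into exponentials, and move the term containing $e^{iRt}$ to $\operatorname{Im}t=\vartheta$. The residue at $0$ contributes $V(0)=\psi(Q)$. Bounding the two remaining integrals gives
$$|E_QG(t(X))-\psi(Q)|\le\sqrt{\frac2\pi}\,\frac{e^{\vartheta^2/2}}\vartheta\,e^{-\vartheta R}\,E_Q\Phi\big(t(X)-\log\cos\vartheta\big).$$
The constant before $e^{-\vartheta R}$ is less than $2$. Thus the function (4) satisfies $E_Qw\ge\psi(Q)$, and the bound is valid.

Under $P$ the last expectation is $O(p)$. It follows that $nEw=k+O(k^{(1-\eta)/2})$, and that the second term of (4) changes $v$ by $o(1)$. With $e$ as in (B.7),
$$E[eH_b]=p(G(\infty)-1)+\frac1\pi\int_0^\infty\sin(Rt)\,e^{-t^2/2}\,\frac{V(t)-p}t\,dt.$$
Here $V'(0)\sim-\beta p$, and the first three derivatives of $V$ are $O(p)$ on $[0,\infty)$. Two integrations by parts give $E[eH_b]\sim-\beta p/(\pi R)$. Together with (B.7), this yields
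$$v=\sigma_n-(1+o(1))\frac{\beta\sqrt k}{2\pi R}.$$
By Lemma B.3, the saving is at least $(1+o(1))\frac{2\vartheta}{\pi(1+\eta)}\Delta_\infty$. Take $\vartheta$ close to $\pi/2$ and $\eta$ close to $0$.

*Case 3.* Let $Q\in\mathscr P^1$, $\theta=\psi(Q)$ and $\omega=sg(b+)$. The survival function of $Q$ is convex, so it lies above its tangent at $b$. Hence $\theta+\omega/2\le1$, and $w_1((X-b)/s)$ is stochastically at least $W_{\theta,\omega}$. Also $Q(b<X\le b+s/2)\le\omega/2$. The true pair $(\theta,\omega)$ therefore violates the two conditions in (5) with probabilities at most $\alpha-\delta$ and $\delta$. This proves validity.

Under $P$, (B.8) gives $ET=k+z^2/(24\kappa_1)+o(1)$. Apply Lemma B.1(b), with the event that $X$ falls in the smoothing window. With probability at least $1/2+2/k$,
$$T\le t_n=k+\frac{z^2}{24\kappa_1}-\frac16+o(1).$$
Since $kh=z\sqrt k/\kappa_1\gg\log k$, Chernoff's inequality gives $M\ge(1-o(1))kh/2$ with probability at least $1-1/k$. By the same inequality, the second condition in (5) then forces
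$$n\omega\ge(1-o(1))kh.\tag{B.10}$$

Put $n\theta_n=B_n-\Delta_1+\varepsilon$. Since $F_{\theta,\omega}$ decreases in $\theta$, it suffices to show that the $(\alpha-\delta)$-quantile of $F_{\theta_n,\omega}$ eventually exceeds $t_n$, along any sequence $\omega$ satisfying (B.10). Passing to a subsequence, we may assume that $\omega/\theta_n$ converges in $[0,\infty]$. Write $W=W_{\theta_n,\omega}$.

Suppose first that the limit is $0$. Then $W$ has mean $\theta_n$ and variance $\theta_n(1-\theta_n)-\omega/6$, and $\rho\to1$. It is uniform on $(0,1)$ given an event of probability $\omega$, so Lemma B.1(b) applies. By (B.2) and (B.10),
$$v\le\sigma_n+\frac z2-\frac z{12\kappa_1}+o(1).$$
The quantile is therefore at least
$$n\theta_n-z\sigma_n-\frac{z^2}2+\frac{z^2}{12\kappa_1}+\frac{z^2-1}6+o(1)=t_n+\varepsilon+o(1).$$

Suppose next that the limit is positive. Then $EW\ge\theta_n$ and $EW^2\le(1-c)EW$ for some $c>0$. Indeed, the ratio $EW^2/EW$ equals $1-\omega/(6\theta_n)$ if $\omega\le2\theta_n$, and is at most $2/3$ otherwise. The uniform component of $W$ ensures that $v\to\infty$. By Lemma B.1(a), the quantile is at least
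$$nEW-(z+o(1))\sqrt{(1-c)nEW}-O(1)\ge k+c'\sqrt k$$
for some $c'>0$. This exceeds $t_n$ as well. Thus $U\le\theta_n$ with probability at least $1/2+1/k$.

*Estimated tuning parameters.* The preceding estimates hold along every deterministic sequence satisfying (A.1), and hence uniformly on that event. Replacing $n$ by $n'$ changes the resulting bound on $nU$ by $O(\sqrt k\cdot k^{-4/5})=o(1)$. The bound therefore holds with probability at least $(1-1/k)(1/2+1/k)>1/2$.

This proves the upper bounds in Theorems 3.1, 3.2 and 4.1. The equality for $D=1,2$ follows from the lower bound in Section B.3. ∎

### B.8 Auxiliary Lemmas

**Lemma B.1.** Let $T$ be the sum of $n$ independent copies of $W=W_n$, where the $W_n$ are uniformly bounded and $v^2=n\operatorname{Var}W\to\infty$. Put $\rho=E(W-EW)^3/\operatorname{Var}W$. Let $\gamma_n\to\gamma\in(0,1)$ and $x_n=\Phi^{-1}(\gamma_n)$.

(a) Every $\gamma_n$-quantile of $T$ equals $nEW+x_nv+O(1)$.

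(b) Suppose that there are events $A_n$ with $n\mathbb P(A_n)\ge cv$ for some $c>0$, given which $W-EW$ converges weakly to a law with a density. Then every $\gamma_n$-quantile of $T$ equals
$$nEW+x_nv+\rho(x_n^2-1)/6+o(1).$$

(c) If $W$ is Bernoulli, the expansion in (b) holds for $T+\zeta$.

*Proof.* Part (a) follows from the Berry–Esseen theorem, whose error here is $O(1/v)$.

For (b), let $\chi$ be the characteristic function of $W-EW$. For $|t|\le t_0$, with $t_0$ small and fixed, Taylor expansion of $\log\chi$ gives
$$\big|\chi(t)^n-e^{-v^2t^2/2}(1-i\rho v^2t^3/6)\big|\le C(v^2t^4+v^4t^6)e^{-v^2t^2/4}.$$
The integral of the right side against $dt/|t|$ is $O(v^{-2})$. For $t_0\le|t|\le t_1$, with $t_1$ fixed, the hypothesis gives $|\chi(t)|\le1-c'\mathbb P(A_n)$, and so $|\chi(t)|^n\le e^{-cc'v}$.

Esseen's smoothing inequality (Feller, 1971, Section XVI.3) with cutoff $t_1$ now yields
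$$\sup_x\Big|\mathbb P(T\le nEW+xv)-\Phi(x)+\frac{\rho(x^2-1)\Phi'(x)}{6v}\Big|\le O(v^{-2})+\frac C{t_1v}.$$
Since $t_1$ is arbitrary, the left side is $o(1/v)$. Inverting this expansion gives (b).

For (c), the characteristic function acquires the factor $\sin(t/2)/(t/2)$, which is $1+O(t^2)$ near $0$. On $t_0\le|t|\le t_1$, the product is at most $C|\sin(t/2)|e^{-2v^2\sin^2(t/2)}$ in modulus. Both ranges again contribute $O(v^{-2})$. ∎

**Lemma B.2.** Let $w=w_n$ be uniformly bounded. Define $v$ and $\rho$ from $W=w(X)$ under $P$, and suppose that $v\to\infty$. Let $dQ_n=(1+\lambda(w-Ew))\,dP$ with $\lambda>0$. Assume one of the following:

(a) $\lambda v^2-zv\to-\infty$;

(b) $\lambda v\to z$, $\limsup(\lambda v^2-zv-\rho z^2/3)<0$, and $W$ satisfies the hypothesis of Lemma B.1(b).

Then, for large $n$, every possibly randomized event of $Q_n^n$-probability at most $\alpha$ has $P^n$-probability less than $1/2$. In particular, if $Q_n\in\mathscr P^D$, every valid bound for any target $\psi$ has $\operatorname{med}U\ge\psi(Q_n)$.

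*Proof.* Write $\tilde w=w-Ew$, and note that $\lambda=O(1/v)$. The likelihood ratio is an increasing function of $T=\sum_iY(X_i)$, where
$$Y=\lambda^{-1}\log(1+\lambda\tilde w)=\tilde w-\lambda\tilde w^2/2+O(\lambda^2|\tilde w|^3).$$
Expanding, we find
$$n(E_{Q_n}Y-EY)=\lambda v^2-\tfrac12\rho\lambda^2v^2+o(1),\qquad n\operatorname{Var}_{Q_n}Y=v^2(1+O(\lambda^2)).$$
Under both laws, the ratio of the third to the second central moment of $Y$ is $\rho+o(1)$. In case (b), the hypothesis of Lemma B.1(b) passes to $Y$ under both laws, because $Y-\tilde w\to0$ and $dQ_n/dP\to1$ uniformly.

By Lemma B.1, the $\alpha$-quantile of $T$ under $Q_n$ minus its median under $P$ equals $\lambda v^2-zv+O(1)$. In case (b), it equals
$$\lambda v^2-\frac{\rho z^2}2-zv+\frac{\rho(z^2-1)}6+\frac\rho6+o(1)=\lambda v^2-zv-\frac{\rho z^2}3+o(1).$$
In either case the difference is eventually negative. So there is a number $c$ with $Q_n^n(T\le c)\ge\alpha$ and $P^n(T\le c)<1/2$. The Neyman–Pearson lemma gives the first claim. Applying it to the event $\{U<\psi(Q_n)\}$ gives the second. ∎

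**Lemma B.3.** There is a constant $C_\alpha$, depending only on $\alpha$, such that (2) satisfies $Q^n(\hat\mu\ge E_Qw)\ge1-\alpha$ for every $n$, every $Q$ and every bounded $w$. If $w=w_n$ is uniformly bounded and $v^2=n\operatorname{Var}w\to\infty$, then with $P^n$-probability at least $1/2+1/v$,
$$n\hat\mu\le nEw+zv+O(\sqrt{\log v}).$$

*Proof.* For the first claim, scale so that $\|w\|_\infty=1$, and compute $v$ under $Q$. The case $v=0$ is trivial.

By Bentkus and Götze (1996), the distribution function of Student's statistic is within $CE|W-EW|^3/(\sqrt n\,(\operatorname{Var}W)^{3/2})$ of $\Phi$, for an absolute constant $C$. Here this is at most $2C/v$. Chebyshev's inequality shows that $ns_n^2/v^2\in[1/2,3/2]$ except with probability $O(v^{-2})$. For $v\ge1$, the probability of failure is therefore at most
$$\Phi\Big(-z-\frac{C_\alpha}{2v}\Big)+\frac{C'}v\le\alpha-c\min\Big\{1,\frac{C_\alpha}{2v}\Big\}+\frac{C'}v,$$
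where $c=\Phi'(z+1)$ and $C'$ is absolute. This is at most $\alpha$ if $v\ge v_0:=\max\{1,C'/c\}$ and $C_\alpha\ge2C'/c$. For $v<v_0$, Chebyshev's inequality bounds the probability of failure by $v_0^2/C_\alpha^2$. This is at most $\alpha$ once $C_\alpha\ge v_0/\sqrt\alpha$.

For the second claim, Lemma B.1(a) gives $n\bar w_n\le nEw+O(1)$ with probability at least $1/2+2/v$. Bernstein's inequality gives
$$ns_n^2\le\sum_i(w(X_i)-Ew)^2\le v^2+O(v\sqrt{\log v})$$
with probability at least $1-1/v$. On the intersection of these two events the stated bound holds. ∎
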